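\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{sbjts}{SBJTS problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\bP{\mathbf{P}}
\def\bE{\mathbf{E}}
\def\bx{\mathbf{x}}
\def\bX{\mathbf{X}}
\def\sN{\mathsf{N}}
\def\cH{\mathcal{H}}
\def\cF{\mathcal{F}}
\def\d{\mathrm{d}}
\def\one{\mathbf{1}}
\def\trans{^{\scriptscriptstyle{\intercal}}}

\title{Strong solutions of Schr\"odinger bridges with arbitrary L\'evy jumps\\ for time series generation}
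\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent De Marco, Pham and Zanni \cite{DPZ} solved the Schr\"odinger bridge problem for time series when the reference is a non-degenerate Brownian motion plus a compound Poisson process. They identified the optimal law as that of a weak solution of a jump--diffusion equation with explicit drift and intensity. We prove that this equation has a strong solution, pathwise unique among solutions of finite cost, for \emph{every} L\'evy reference and \emph{every} target of finite relative entropy. The Gaussian part may be degenerate, the jumps may have infinite variation, and the coefficients need not be continuous. It follows that the control problem has exactly one optimizer on any prescribed noise.

The proof couples two solutions driven by almost identical noises and bounds a relative entropy. For references with bounded densities it also covers singular targets, such as empirical measures. A counterexample shows that the theorem fails if the increments of the reference are independent but not stationary.
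\end{abstract}

\section{Introduction}

\paragraph{The generative modeling task.}
A generative model turns simulated noise into samples of a target law. For time series, Hamdouche, Henry-Labord\`ere and Pham \cite{HHP} take the process closest to Brownian motion, in relative entropy, among those with the required joint law at the observation dates. De Marco, Pham and Zanni \cite{DPZ} add a compound Poisson term to the reference. Their main result \cite[Theorem 3.1]{DPZ} says that the optimal law is that of a process with drift $\sigma\sigma\trans\nabla\ln h$, whose jumps of size $z$ occur at $h(t,x+z)/h(t,x)$ times the reference rate, for an explicit function $h$. This is a weak existence statement. It leaves open whether every solution of the equation has the target law, and whether the solution is a function of the simulated noise.

\paragraph{The Schr\"odinger bridge problem with jumps.}
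Much is known about the dynamics of bridges at the level of laws. The Brownian case goes back to F\"ollmer \cite{Fo}, and Koike \cite{Ko} obtains a weak solution for an arbitrary target. Privault and Zambrini \cite{PZ} construct Markovian bridges from L\'evy processes. L\'eonard \cite{Leo11,Leo12} develops $h$-transforms and Girsanov theory under a finite entropy condition. Zlotchevski and Chen \cite{ZC} obtain weak solutions for $h$-transforms of jump--diffusions with smooth $h$, and approximate the bridge by such transforms. The recent time series papers \cite{Bo,MP,SSS} work with continuous references.

\paragraph{Strong solutions.}
Finite entropy of a path measure does not imply strong solvability, as Tsirelson's example \cite{Ts75} shows. For bridges of diffusions, \c{C}etin and Danilova \cite{CD} obtain strong solutions under conditions on the transition density; see also Lehec \cite{Le} for the Brownian case. With jumps, the closest result we know is due to Klartag and Lehec \cite{KL}. They build the bridge of a Poisson process by thinning a fixed Poisson measure, when the optimal intensity is bounded; see also \cite{LS,Ka}. The entropy criteria of \cite{Us,CoD} decide when a given adapted transformation of the noise is invertible, whereas here the transformation has to be constructed. For a general L\'evy reference there may be infinitely many jumps in every time interval, and $h$ is only a Borel function. One can then neither solve the equation jump by jump nor apply Gronwall's lemma.

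\paragraph{Our contributions and organization of the paper.}
We obtain three results.
\begin{itemize}
\item First, Theorem \ref{main} gives strong existence and pathwise uniqueness for every L\'evy triplet and every target for which the bridge problem has a finite value. It also gives uniqueness of the optimal control on any prescribed noise.
\item Second, Theorem \ref{singular} gives strong existence and pathwise uniqueness for singular targets, under a logarithmic moment condition, when the reference has bounded densities.
\item Third, Proposition \ref{counter} shows that Theorem \ref{main} does not extend to references with independent, non-stationary increments.
\end{itemize}
Three ingredients of the proof come from earlier work. Conditionally independent copies of a solution are due to Yamada and Watanabe \cite{YW}. Comparing two slightly decorrelated noises is an idea of Tsirelson \cite{Ts97}. The martingale property of the optimal control is known for Brownian motion \cite{Le} and for the Poisson process \cite{LS}. The new step is the coupling estimate of Proposition \ref{coupling}.

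Section \ref{sec:setting} formulates the problem. Section \ref{sec:main} states and proves the main theorem. Section \ref{sec:further} treats singular targets and the counterexample. Appendix \ref{app} proves the entropy formulas that we use.

\section{Setting and problem formulation}\label{sec:setting}

Fix dates $0=t_0<t_1<\dots<t_N=T$ and a probability $\mu$ on $(\R^d)^N$. Let $b\in\R^d$, let $\sigma$ be any $d\times m$ matrix, and let $\nu$ be any measure on $\R^d_*=\R^d\setminus\{0\}$ with $\int(|z|^2\wedge1)\,\nu(\d z)<\infty$.

A \emph{noise} is a pair $\xi=(W,\Pi)$ on a filtered probability space satisfying the usual conditions. Here $W$ is an $m$-dimensional Brownian motion, and $\Pi$ is an independent Poisson measure on $(0,T]\times\R^d_*\times(0,\infty)$ with intensity $\d t\,\nu(\d z)\,\d u$. The pair is adapted, and its increments after $t$ are independent of $\cF_t$. The filtration may be larger than that of $\xi$. With $\tilde\Pi$ the compensated measure, set
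\[
L_t=bt+\sigma W_t+\int_{s\le t,\,|z|\le1,\,u\le1}z\,\tilde\Pi(\d s,\d z,\d u)+\int_{s\le t,\,|z|>1,\,u\le1}z\,\Pi(\d s,\d z,\d u).
\]
Every L\'evy process has this form in law. Let $\P^0$ be the law of $L$ on $D([0,T];\R^d)$, let $\mu^0$ be the law of $(L_{t_1},\dots,L_{t_N})$, and let $H$ denote relative entropy. The Schr\"odinger bridge problem with jumps for time series reads as follows.

\begin{sbjts}
Minimize $H(\P|\P^0)$ over the laws $\P$ on $D([0,T];\R^d)$ whose marginal at $(t_1,\dots,t_N)$ is $\mu$.
\end{sbjts}

We use the control formulation by thinning, as in \cite{BDM}. For $a,r\ge0$ let $\ell(a|r)=a\ln(a/r)-a+r$, with $\ell(0|r)=r$ and $\ell(a|0)=\infty$ for $a>0$, and let $\ell(a)=\ell(a|1)$. A \emph{control} is a predictable pair $v=(\beta,\rho)$, with $\beta_t\in\R^m$ and $\rho_t(z)\in[0,\infty)$. Define
\[
c(\bar v|v)=\tfrac12|\bar\beta-\beta|^2+\int\ell(\bar\rho|\rho)\,\d\nu,\qquad c(v)=\tfrac12|\beta|^2+\int\ell(\rho)\,\d\nu .
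\]
A control has \emph{finite cost} if $\int_0^Tc(v_t)\,\d t<\infty$ almost surely. The controlled process is then
\begin{equation}\label{controlled}
X^v_t=L_t+\int_0^t\sigma\beta_s\,\d s+\int_{s\le t}z\,\big(\one_{\{u\le\rho_s(z)\}}-\one_{\{u\le1\}}\big)\,\Pi(\d s,\d z,\d u).
\end{equation}
The last integral is an absolutely convergent sum, because $(|z|\wedge1)|\rho-1|\le C(\ell(\rho)+|z|^2\wedge1)$. Thus \eqref{controlled} is a pathwise identity. The jump measure of $X^v$ has compensator $\rho_t(z)\nu(\d z)\d t$. On the given space we consider
\[
(\mathbf P)\qquad\text{minimize }\ J(v)=\E\int_0^Tc(v_t)\,\d t\quad\text{subject to }\ (X^v_{t_1},\dots,X^v_{t_N})\sim\mu .
\]

\begin{remark}
The model of \cite{DPZ} is the case where $\sigma$ is invertible, $\nu=\lambda^0\nu^0$ is finite and $b=\int_{|z|\le1}z\,\d\nu$. The controls used there are $\alpha=\sigma\beta$ and $\lambda=\lambda^0\rho$. That paper also discusses the case $\sigma=0$ with $\nu$ finite.
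\end{remark}

We shall use two elementary properties of $\ell$:
\begin{gather}
(\sqrt a-\sqrt r)^2\le\ell(a|r),\label{hell}\\
\E\,\ell(a|r)=\E\,\ell(a)-\E\,\ell(r)\quad\text{if } r=\E[a|\mathcal G]\text{ and }\E\,\ell(a)<\infty.\label{breg}
\end{gather}
The first follows from $\ln x\ge1-1/x$ at $x=\sqrt{a/r}$. For the second, $\E\,\ell(r)<\infty$ by Jensen's inequality, and in $\ell(a|r)=\ell(a)-\ell(r)-(a-r)\ln r$ the last term is integrable and centered.

\section{Strong solution of the Schr\"odinger bridge problem with jumps for time series}\label{sec:main}

We keep the only assumption on the target made in \cite[Theorem 3.1]{DPZ}. It is necessary for the SBJTS problem to have a finite value.

\begin{assumption}\label{A1}
$H(\mu|\mu^0)<\infty$.
\end{assumption}

Let $f$ be a Borel version of $\d\mu/\d\mu^0$. Write $\bx_i=(x_1,\dots,x_i)$, $x_0=0$ and $\bX_{t_i}=(X_{t_1},\dots,X_{t_i})$. For $t\in[t_i,t_{i+1}]$ set
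\begin{equation}\label{hi}
h_i(t,x;\bx_i)=\E f\big(\bx_i,\,x+L_{t_{i+1}}-L_t,\dots,x+L_{t_N}-L_t\big)\in[0,\infty].
\end{equation}
To such a function $h$ we associate $v^h=(\beta^h,\rho^h)$, where
\begin{equation}\label{feedback}
\beta^h(t,x)=\nabla_w\ln h(t,x+\sigma w)\big|_{w=0},\qquad \rho^h(t,x,z)=\frac{h(t,x+z)}{h(t,x)}.
\end{equation}
The first formula is used when $h(t,x)>0$ and $h(t,x+\sigma w)<\infty$ for all $w\in\R^m$; the derivative then exists by \eqref{CM} below. The second is used when both terms are finite and $h(t,x)>0$. In the remaining cases we put $\beta^h=0$ and $\rho^h=1$, respectively. For smooth positive $h$, the drift $\sigma\beta^h$ equals $\sigma\sigma\trans\nabla_x\ln h$.

The optimal equation is
\begin{equation}\label{SDE}
X=X^v,\qquad v_t=v^{h_i}(t,X_{t^-};\bX_{t_i})\quad\text{for }t\in(t_i,t_{i+1}),\ i=0,\dots,N-1 .
\end{equation}
A \emph{solution} is an adapted c\`adl\`ag process $X$ for which this control has finite cost and \eqref{SDE} holds. This asks less than admissibility in \cite{DPZ}, where the expected cost must be finite.

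\begin{theorem}\label{main}
Let $(b,\sigma,\nu)$ be arbitrary and let Assumption \ref{A1} hold. On every filtered space carrying a noise $\xi$, the following statements are true.
\begin{enumerate}[label=(\roman*)]
\item Equation \eqref{SDE} has a solution $X^*$ adapted to the completed filtration of $\xi$.
\item Every solution of \eqref{SDE} is indistinguishable from $X^*$.
\item The law of $X^*$ is $\P^*=f(X_{t_1},\dots,X_{t_N})\,\P^0$, the unique solution of the SBJTS problem. Its control $v^*$ is, up to null sets, the only minimizer of $(\mathbf P)$, and $J(v^*)=H(\P^*|\P^0)=H(\mu|\mu^0)$.
\item If $\nu$ is finite and $\sigma\sigma\trans$ is invertible, finite cost is automatic: every adapted c\`adl\`ag process satisfying \eqref{SDE} with absolutely convergent integrals equals $X^*$.
\end{enumerate}
\end{theorem}

The formula for $\P^*$ and the value $H(\mu|\mu^0)$ are as in \cite{HHP,DPZ}. The improvement lies in (i), (ii), (iv), the uniqueness of the control, and the generality of the reference. We first study a single interval between two dates.

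\subsection{The one-step bridge}

We record the Gaussian input and the jumps separately, and we allow general marks. Let $(E,\nu)$ be a standard Borel measure space, let $z:E\to\R^d_*$ be Borel with $\int(|z|^2\wedge1)\,\d\nu<\infty$, and put $E_n=\{|z|>1/n\}$. The basic case is $E=\R^d_*$ with $z$ the identity. A larger mark space is needed in the proof of Proposition \ref{coupling}.

A \emph{signal} on a compact time interval is a triple $S=(Y,B,\sN)$. Here $Y$ is an $\cF_0$-measurable random vector, whose law is kept fixed, and $B$ is a continuous adapted process starting from $0$. The adapted point measure $\sN$ has at most one point at each time and finitely many points with mark in each $E_n$. The signal \emph{has control} $v=(\beta,\rho)$ if $B-\int\beta\,\d t$ is a Brownian motion and $\sN$ has compensator $\rho_t(e)\nu(\d e)\d t$. If $v$ is a predictable functional of $S$, the canonical signal has control $v$ under the law of $S$, and we say that this law \emph{has feedback} $v$. Let $\bP$ be the law with control $(0,1)$, and $\bE$ its expectation. Set
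\[
\Gamma_t=bt+\sigma B_t+\lim_{n\to\infty}\Big(\int_{(0,t]\times E_n}z\,\d\sN-t\int_{E_n\cap\{|z|\le1\}}z\,\d\nu\Big),
\]
with value $0$ where the limit does not exist. The predictable functional $\Gamma_{t^-}$ is defined in the same way with $(0,t)$. By the L\'evy--It\^o decomposition, the limit is $\bP$-a.s.\ uniform in $t$, and $\Gamma$ is a L\'evy process under $\bP$.

A noise and a control $v$ of finite cost define a signal $S^v$ by
\[
B=W+\int\beta\,\d t,\qquad \sN(\d t,\d z)=\int_0^\infty\one_{\{u\le\rho_t(z)\}}\Pi(\d t,\d z,\d u).
\]
It has control $v$, and $\Gamma(S^v)=X^v$. The next lemma collects formulas of Girsanov type; compare \cite{BDM,Leo12,JS}. It is proved in Appendix \ref{app}, where vanishing intensities are allowed.

\begin{lemma}\label{entropy}
\begin{enumerate}[label=(\alph*)]
\item If a signal has a control $v$ of finite cost, its law $Q$ satisfies $Q\ll\bP$ and $H(Q|\bP)\le\E\int c(v_t)\,\d t$.
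\item If $Q$ has feedback $v$, then $\E_Q\int c(v_t)\,\d t\le H(Q|\bP)$.
\item Let $Q$ and $R$ have feedbacks $v$ and $\bar v$. Suppose that $v$ has finite cost under both laws and that $\bar v$ has finite cost under $R$. Then $H(R|Q)\le\E_R\int c(\bar v_t|v_t)\,\d t$.
\end{enumerate}
\end{lemma}

A \emph{weight} on $[0,\Delta)$ is a Borel function $h(t,x;y)\in[0,\infty]$ such that
\begin{equation}\label{harm}
h(s,x;y)=\bE\,h(t,x+\Gamma_{t-s};y)\quad\text{for all }0\le s\le t<\Delta\text{ and all }x,y,
\end{equation}
and such that the $\bP$-martingale $Z_t=h(t,\Gamma_t;Y)$ satisfies
\[
Z_0=1,\qquad \cH(t):=\bE[Z_t\ln Z_t]<\infty\quad\text{for all }t<\Delta .
\]
On each interval $[0,\bar t\,]$ with $\bar t<\Delta$, let $\bP^h=Z_{\bar t}\,\bP$, with expectation $\bE^h$. We often omit $Y$ from the notation.

\begin{lemma}\label{weak}
The law $\bP^h$ has feedback $v_t=v^h(t,\Gamma_{t^-})$, where $\rho^h$ is evaluated at $z(e)$. The function $I(t)=\bE^hc(v_t)$ is finite and nondecreasing on $(0,\Delta)$, and
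\begin{equation}\label{increments}
\cH(t)=\int_0^tI(r)\,\d r,\qquad \bE^hc(v_t|v_s)=I(t)-I(s)\quad\text{for }0<s\le t<\Delta .
\end{equation}
\end{lemma}

\begin{proof}
We work on $[0,\bar t\,]$. Since $\cH(\bar t)<\infty$, variables with exponential moments under $\bP$ are $\bP^h$-integrable. This applies to $B_{\bar t}$ and to $\sN((0,\bar t\,]\times E_n)$.

\textit{Step 1: the jumps.}
Mecke's formula \cite[Theorem 4.1]{LP} states that $\E\int F(p,\sN)\,\sN(\d p)=\int\E F(p,\sN+\delta_p)\,\Lambda(\d p)$ for a Poisson measure with intensity $\Lambda$ and $F\ge0$. Let $G(r,e)=\one_A\one_{(s,t]}(r)\one_D(e)$ with $A\in\cF_s$ and $D\subset E_n$. Adding a point $(r,e)$ with $r>s$ leaves $A$ unchanged and adds $z(e)$ to $\Gamma_{\bar t}$. Together with \eqref{harm}, this gives
\begin{equation}\label{mecke}
\bE^h\int G\,\d\sN=\bE\iint G(r,e)\,h(r,\Gamma_r+z(e))\,\nu(\d e)\,\d r .
\end{equation}
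Both sides are finite, so the identity extends to all predictable $G\ge0$. By \eqref{harm}, $\bE\,h(r,\Gamma_r+z(e))$ does not depend on $r$. By \eqref{mecke}, it is finite for $\nu$-a.e.\ $e$.

Take $G=\one_{\{Z_{r^-}=0\}}$, using the c\`adl\`ag version of $Z$. The left side of \eqref{mecke} vanishes. Hence, for a.e.\ $r$, we have $h(r,\Gamma_r+z(e))=0$ on $\{Z_r=0\}$, $\bP\otimes\nu$-a.e. This passes to every earlier time by \eqref{harm}, since $Z$ stays at $0$ once it is there. Therefore, for every $r<\bar t$,
\[
Z_r\,\rho_r(e)=h(r,\Gamma_r+z(e))\qquad\bP\otimes\nu\text{-a.e.}
\]
Now \eqref{mecke} says that $\sN$ has compensator $\rho\,\d\nu\,\d r$ under $\bP^h$. Moreover, \eqref{harm} gives $\bE^h[\rho_t(e)|\cF_s]=\rho_s(e)$ for $s\le t$ and $\nu$-a.e.\ $e$.

\textit{Step 2: the Gaussian part.}
For $0<t<\bar t$, shifting the Gaussian variable in \eqref{harm} gives
\begin{equation}\label{CM}
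h(t,x+\sigma w)=\bE\Big[h(\bar t,x+\Gamma_{\bar t-t})\exp\Big(\frac{w\cdot B_{\bar t-t}-|w|^2/2}{\bar t-t}\Big)\Big].
\end{equation}
Up to a smooth factor this is a Laplace transform in $w$. It is therefore finite on a convex set, and smooth if this set is $\R^m$. Under $\bP$, the vector $B_t$ has a positive density and is independent of $(Y,\sN)$, and $Z_t<\infty$. So, almost surely, $h(t,\Gamma_t+\sigma w)$ is finite for a.e.\ $w$, hence for all $w$. Differentiating \eqref{CM}, we get
\[
\beta_t=\bE^h[\eta_t|\cF_t],\qquad \eta_t=\frac{B_{\bar t}-B_t}{\bar t-t}.
\]
Given $(Y,\sN,B_{\bar t})$, the process $B$ is a Brownian bridge under $\bP$. The same holds under $\bP^h$, because $Z_{\bar t}$ is a function of these variables. In the filtration enlarged by them, $\eta$ is a martingale, $B-\int\eta\,\d t$ is a Brownian motion, and $\bE^h|\eta_t|\le C(\bar t-t)^{-1/2}$. Projecting on $(\cF_t)$ shows that $\beta$ and $B-\int\beta\,\d t$ are martingales. The latter is a Brownian motion by L\'evy's characterization.

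\textit{Step 3: the cost.}
Parts (b) and (a) of Lemma \ref{entropy} give the first identity in \eqref{increments}. The two martingale properties and Jensen's inequality show that $I$ is nondecreasing. Being locally integrable, it is finite. The second identity follows from \eqref{breg} and the orthogonality of the increments of $\beta$.
\end{proof}

Return to $E=\R^d_*$. Given a noise and an $\cF_0$-measurable $Y$ with the prescribed law, the \emph{one-step equation} is
\begin{equation}\label{onestep}
X=X^v,\qquad v_t=v^h(t,X_{t^-};Y),
\end{equation}
where $v$ must have finite cost on compact subintervals of $[0,\Delta)$. Lemma \ref{entropy}(c), applied with $R=\bP^h$ and $\bar v=v$, shows that \emph{the signal of any solution has law $\bP^h$}.

\subsection{Coupling of two solutions}

We shall split two controls into a common part and two private parts. For $0<\theta\le1/2$ put $\theta_0=1-\theta$ and $\theta_1=\theta_2=\theta$. Given $v^j=(\beta^j,\rho^j)$, $j=1,2$, define
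\begin{equation}\label{split}
w^0=(\beta^1,\rho^1\wedge\rho^2),\qquad w^j=\frac{v^j-\theta_0w^0}{\theta}\quad(j=1,2).
\end{equation}
We write $w^j=(\gamma^j,q^j)$, and note that $q^j\ge0$.

\begin{lemma}\label{algebra}
There is a constant $C_\theta$ such that $\sum_{j=0}^2\theta_jc(w^j)\le C_\theta\,(c(v^1)+c(v^2))$. Moreover, for every $\bar v$,
\begin{equation}\label{nine}
\sum_{j=0}^2\theta_j\,c(\bar v|w^j)\le\frac9\theta\,\big(c(\bar v|v^1)+c(\bar v|v^2)\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $|\gamma^j|\le(|\beta^1|+|\beta^2|)/\theta$ and $|q^j-1|\le(|\rho^1-1|+|\rho^2-1|)/\theta$. Also, $\ell(r)$ is comparable to $\Phi(|r-1|)$, where $\Phi(x)=x\ln(1+x)$ is increasing and satisfies $\Phi(kx)\le k^2\Phi(x)$ for $k\ge1$. This proves the first claim.

For \eqref{nine}, let $g_j=\beta^j-\bar\beta$. The Gaussian part of the left side is
\[
\frac12|g_1|^2+\frac1{2\theta}|g_2-\theta_0g_1|^2\le\frac3{2\theta}\big(|g_1|^2+|g_2|^2\big).
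\]
For the jump part, fix $z$. Let $a=\bar\rho(z)$, and let $r\le r'$ be the two values $\rho^1(z),\rho^2(z)$. The case $r'=0$ is immediate. Otherwise the integrand on the left is
\[
\ell(a|r)+\theta\,\ell\big(a\,|\,r'(1+x)\big),\qquad x=\frac{\theta_0(r'-r)}{\theta r'}\ge0 .
\]
Now
\[
\ell\big(a\,|\,r'(1+x)\big)=\ell(a|r')+r'\big(x-\ln(1+x)\big)+(r'-a)\ln(1+x)\le\ell(a|r')+r'x^2+\frac{(r'-a)_+^2}{2r'} .
\]
For $0\le y\le r'$ we have $(r'-y)^2/r'\le4(\sqrt{r'}-\sqrt y)^2$. With \eqref{hell}, this bounds the last term by $2\ell(a|r')$ and gives $r'x^2\le8\theta^{-2}(\ell(a|r)+\ell(a|r'))$. Since $1\le1/\theta$ and $3\theta\le1/\theta$, we obtain \eqref{nine}.
\end{proof}

The next estimate says that, over a short interval, a solution is a function of its starting point and of the noise, except on an event of small probability.

\begin{proposition}\label{coupling}
Let $X$ solve \eqref{onestep} on $[0,t]$ with $t<\Delta$, and let $0\le s<t$. Denote by $\xi_{s,t}$ the increments of the noise on $(s,t]$. There is a Borel function $\Psi$ such that
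\[
\P\big(X_t\ne\Psi(Y,X_s,\xi_{s,t})\big)\le18\,(t-s)\,\big(I(t^+)-I(s^+)\big).
\]
\end{proposition}

\begin{proof}
Put $\delta=t-s$ and $\hat Y=(Y,X_s)$. We shift time by $s$, so that $r\in[0,\delta]$. Take $\theta\le1/2$ with $t+\theta\delta<\Delta$.

\textit{Step 1: two solutions with almost the same noise.}
Let $\kappa(\hat Y,\xi_{s,t})$ be the conditional law of $(X_{s+r})_{r\le\delta}$ given $(\hat Y,\xi_{s,t})$. Increments of the noise after $s+r$ are independent of $\cF_{s+r}$. Hence the restriction of $\kappa$ to paths on $[0,r]$ depends, almost surely, only on $\hat Y$ and on the noise up to $r$.

On a new space take a copy of $\hat Y$ and, independently, three independent noises $(W^j,\Pi^j)$, $j=0,1,2$, where $\Pi^j$ has intensity $\theta_j\,\d r\,\nu(\d z)\,\d u$. Each of
\[
\xi^j=\big(\sqrt{\theta_0}\,W^0+\sqrt\theta\,W^j,\ \Pi^0+\Pi^j\big),\qquad j=1,2,
\]
has the law of $\xi_{s,t}$. Given all these variables, draw $X^1$ and $X^2$ independently from $\kappa(\hat Y,\xi^1)$ and $\kappa(\hat Y,\xi^2)$. By the property of $\kappa$ just noted, the increments of the three noises after $r$ are independent of the joint past up to $r$ of all the variables. So they remain noises in the joint filtration. Since \eqref{controlled} is a pathwise identity, $X^j-X_s$ is the process driven by $\xi^j$ with the control $v^j_r=v^h(s+r,X^j_{r^-})$, which has finite cost.

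Define $w^j=(\gamma^j,q^j)$ by \eqref{split}, and put $B^j=W^j+\sqrt{\theta_j}\int\gamma^j\,\d r$. Define point measures in $(r,z)$ as follows:
\begin{itemize}
\item $\sN^0$ collects the points of $\Pi^0$ with $u\le\rho^1\wedge\rho^2$;
\item for $j=1,2$, $\sN^j$ collects the points of $\Pi^j$ with $u\le\rho^j$ and those of $\Pi^0$ with $\rho^1\wedge\rho^2<u\le\rho^j$.
\end{itemize}
No point is used twice, and $\sN^j$ has compensator $\theta_jq^j\,\d\nu\,\d r$. Thus $(\hat Y,(B^j)_j,(\sN^j)_j)$ is a signal with $3m$ Gaussian coordinates and marks in $\{0,1,2\}\times\R^d_*$, the $j$-th copy carrying the measure $\theta_j\nu$. Its control is $(\sqrt{\theta_j}\gamma^j,q^j)_j$. Since $\theta_0w^0+\theta w^j=v^j$, we have
\begin{equation}\label{Xj}
X^j=X_s+\Gamma\big(\sqrt{\theta_0}\,B^0+\sqrt\theta\,B^j,\ \sN^0+\sN^j\big),\qquad j=1,2.
\end{equation}
So the control is a feedback, and it has finite cost by Lemma \ref{algebra}. Let $Q_\theta$ be the law of this signal and $\bP_\theta$ the corresponding reference law. From now on \eqref{Xj} defines $X^1$ and $X^2$ on the canonical space.

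\textit{Step 2: a comparison law.}
Let $\hat\Gamma$ be the functional $\Gamma$ of the enlarged signal, with drift $(1+\theta)b$, matrix $(\sqrt{\theta_0}\,\sigma,\sqrt\theta\,\sigma,\sqrt\theta\,\sigma)$ and jump sizes $(j,z)\mapsto z$. Put $\bar X=X_s+\hat\Gamma$. Under $\bP_\theta$, the process $\hat\Gamma$ has the law of $(L_{(1+\theta)r})_r$. In other words, the additional noise can be read as additional time. Hence
\[
\hat h(r,x;\hat Y)=\frac{h(s+(1+\theta)r,\,X_s+x;\,Y)}{h(s,X_s;Y)}
\]
satisfies \eqref{harm} for $\hat\Gamma$; we set $\hat h\equiv1$ on the null set where the denominator is $0$ or $\infty$. Its entropy at time $r$ is $\cH(s+(1+\theta)r)-\cH(s)$, so it is a weight. Let $R_\theta=\hat h(\delta,\hat\Gamma_\delta)\,\bP_\theta$. By Lemma \ref{weak}, $R_\theta$ has the feedback $(\sqrt{\theta_j}\bar\beta,\bar\rho)_j$, of finite cost, where
\[
\bar v_r=(\bar\beta_r,\bar\rho_r)=v^h\big(s+(1+\theta)r,\bar X_{r^-}\big).
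\]

Under $\bP_\theta$, the three objects $\hat Y$, $X^j-X_s$ and $\bar X-X^j$ are independent. The last two are copies of $(L_r)_r$ and $(L_{\theta r})_r$. By \eqref{harm}, the following therefore holds under $R_\theta$ for $j=1,2$:
\begin{itemize}
\item $(Y,X^j)$ has the law of $(Y,(\Gamma_{s+r})_{r\le\delta})$ under $\bP^h$;
\item for each $r$, $(Y,X^j_r,\bar X_r)$ has the law of $(Y,\Gamma_{s+r},\Gamma_{s+(1+\theta)r})$ under $\bP^h$.
\end{itemize}

\textit{Step 3: the entropy bound.}
By the first of these facts and Lemma \ref{algebra}, the feedback of $Q_\theta$ has finite cost under $R_\theta$ too. We apply in turn Lemma \ref{entropy}(c), inequality \eqref{nine}, the second fact and \eqref{increments}:
\begin{align*}
H(R_\theta|Q_\theta)&\le\frac9\theta\,\E_{R_\theta}\int_0^\delta\big(c(\bar v_r|v^1_r)+c(\bar v_r|v^2_r)\big)\d r\\
&=\frac{18}\theta\int_0^\delta\big(I(s+(1+\theta)r)-I(s+r)\big)\d r\ \le\ 18\,\delta\,\big(I(t+\theta\delta)-I(s^+)\big).
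\end{align*}
For the last inequality, $g(r)=I(s+r)-I(s^+)$ is nonnegative and nondecreasing, so
\[
\int_0^\delta g((1+\theta)r)\,\d r\le\int_0^{(1+\theta)\delta}g(r)\,\d r\le\int_0^\delta g(r)\,\d r+\theta\delta\,g((1+\theta)\delta).
\]
Thus $\limsup_{\theta\to0}H(R_\theta|Q_\theta)\le K:=18\,\delta\,(I(t^+)-I(s^+))$.

\textit{Step 4: the two solutions are close.}
Fix $\varepsilon>0$, and let $\varphi_\varepsilon(x)=1-e^{-|x|^2/\varepsilon}$ and $F=\varphi_\varepsilon(X^1_\delta-X^2_\delta)$. Under $\bP_\theta$, the variable $X^1_\delta-X^2_\delta$ is the difference of two independent copies of $L_{\theta\delta}$. It therefore tends to $0$ in probability as $\theta\to0$. Since $H(R_\theta|\bP_\theta)=\cH(t+\theta\delta)-\cH(s)$ stays bounded, the same is true under $R_\theta$. Hence $\E_{R_\theta}F\to0$.

By \eqref{hell}, the squared $L^2$ distance between the square roots of two probability densities is at most their relative entropy. As $0\le F\le1$, the triangle inequality gives
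\[
(\E_{Q_\theta}F)^{1/2}\le(\E_{R_\theta}F)^{1/2}+H(R_\theta|Q_\theta)^{1/2}.
\]
So $\limsup_{\theta\to0}\E_{Q_\theta}F\le K$.

\textit{Step 5: return to a single noise.}
Extend the original space by an independent uniform variable $U$. Choose a Borel function $\Psi$ such that $X'=\Psi(\hat Y,\xi_{s,t},U)$ has the same conditional law as $X_t$ given $(\hat Y,\xi_{s,t})$. For $a\in\R^d$ let $G_a(\hat Y,\xi_{s,t})=\E[e^{\mathrm ia\cdot X_t}|\hat Y,\xi_{s,t}]$. Conditional independence and the Cauchy--Schwarz inequality give
\[
\E_{Q_\theta}\cos\big(a\cdot(X^1_\delta-X^2_\delta)\big)=\operatorname{Re}\E\big[G_a(\hat Y,\xi^1)\overline{G_a(\hat Y,\xi^2)}\big]\le\E|G_a(\hat Y,\xi_{s,t})|^2=\E\cos\big(a\cdot(X_t-X')\big).
\]
Integrating in $a$ against $\mathcal N(0,\frac2\varepsilon I_d)$ yields $\E\varphi_\varepsilon(X_t-X')\le\E_{Q_\theta}F$. Letting $\theta\to0$ and then $\varepsilon\to0$, we find $\P(X_t\ne X')\le K$. By Fubini's theorem, the same bound holds for some fixed value of $U$.
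\end{proof}

\begin{proposition}\label{wellposed}
On every space carrying $Y$ and a noise $\xi$, equation \eqref{onestep} has exactly one solution on $[0,\Delta)$. It is adapted to the completed filtration of $(Y,\xi)$, and its signal has law $\bP^h$.
\end{proposition}

\begin{proof}
It suffices to work on $[0,\bar t\,]$ with $\bar t<\Delta$.

\textit{Step 1: every solution is strong.}
Divide $[0,t]$ into $k$ equal intervals and compose the functions given by Proposition \ref{coupling}. The result is a function of $Y$ and of the noise up to $t$. The error bounds telescope, so it differs from $X_t$ with probability at most $18\,t\,I(t^+)/k$. Letting $k\to\infty$ proves the claim.

\textit{Step 2: uniqueness.}
Let $X$ and $X'$ be two solutions. Add an independent fair coin to $\cF_0$, and follow $X$ or $X'$ according to its value. This gives a solution, which by Step 1 is a function of $(Y,\xi)$. Hence $X=X'$.

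\textit{Step 3: existence.}
Under $\bP^h$, Lemma \ref{weak} shows that $W=B-\int\beta\,\d t$ is a Brownian motion and that $\sN$ has compensator $\rho\,\d\nu\,\d t$. We use the representation theorem for point processes \cite[Theorem II.7.4]{IW}: on an extension of the space which preserves martingales, there is a Poisson measure $\Pi$ with intensity $\d t\,\nu(\d z)\,\d u$ whose points with $u\le\rho_t(z)$ project onto $\sN$. Then $X=\Gamma$ solves \eqref{onestep}. By Step 1 it is an adapted function of $(Y,\xi)$. The equation and the cost condition are pathwise, so the same function gives a solution on any space.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{main}]
\textit{Step 1: strong existence and pathwise uniqueness.}
Let $\mu_i$ and $\mu^0_i$ be the laws of the first $i$ coordinates under $\mu$ and $\mu^0$. Then $f_i(\bx_i)=h_i(t_i,x_i;\bx_i)$ is a version of $\d\mu_i/\d\mu^0_i$. With $f_N=f$, we also have $h_i(t_{i+1},x;\bx_i)=f_{i+1}(\bx_i,x)$.

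Suppose that \eqref{SDE} has a unique solution up to $t_i$, that it is adapted to the noise, and that $Y=\bX_{t_i}$ has law $\mu_i$. This is trivial for $i=0$. Put $\Delta=t_{i+1}-t_i$ and
\[
h(t,x;\bx_i)=\frac{h_i(t_i+t,\,x_i+x;\,\bx_i)}{f_i(\bx_i)},\qquad0\le t\le\Delta,
\]
with $h\equiv1$ on the $\mu_i$-null set where $f_i\notin(0,\infty)$. By \eqref{hi}, identity \eqref{harm} holds up to and including $\Delta$. Under $Z_\Delta\bP$, the pair $(Y,X_{t_i}+\Gamma_\Delta)$ has law $\mu_{i+1}$. Therefore
\begin{equation}\label{chain}
\cH(t)\le\cH(\Delta)=H(\mu_{i+1}|\mu^0_{i+1})-H(\mu_i|\mu^0_i)<\infty .
\end{equation}
So $h$ is a weight, and on $[t_i,t_{i+1})$ equation \eqref{SDE} is the one-step equation for $X_{t_i+\cdot}-X_{t_i}$. Proposition \ref{wellposed} gives a unique solution, adapted to the noise. By \eqref{increments}, its expected cost on the whole interval is at most $\cH(\Delta)$. Hence \eqref{controlled} extends it to $t_{i+1}$, where it almost surely does not jump. Letting $t\uparrow\Delta$ in the law of $(Y,\Gamma_t)$ shows that $\bX_{t_{i+1}}\sim\mu_{i+1}$.

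By induction, (i) and (ii) hold and $\bX^*_{t_N}\sim\mu$. Summing \eqref{chain} over $i$ gives $J(v^*)\le H(\mu|\mu^0)$.

\textit{Step 2: optimality.}
Consider signals on $[0,T]$ with trivial $Y$, and let $\bP^*=f(\Gamma_{t_1},\dots,\Gamma_{t_N})\,\bP$. Let $v$ satisfy the constraint in $(\mathbf P)$, and let $Q$ be the law of $S^v$. By Lemma \ref{entropy}(a),
\[
J(v)\ge H(Q|\bP)=H(\mu|\mu^0)+H(Q|\bP^*).
\]
Thus $v^*$ is optimal, the value is $H(\mu|\mu^0)$, and the signal of every optimal control has law $\bP^*$. In particular $X^*$ has law $\P^*$. On path space, the same decomposition $H(\P|\P^0)=H(\mu|\mu^0)+H(\P|\P^*)$ shows that $\P^*$ is the unique solution of the SBJTS problem.

\textit{Step 3: uniqueness of the optimal control.}
Let $v$ be optimal, and let $\hat v$ be the feedback in \eqref{SDE} evaluated along $X^v$. The signal $S^v$ has the same law as $S^{v^*}$, so it has control $\hat v$ in its own filtration, and $J(\hat v)=J(v^*)$. For nonnegative $G$, predictable in that filtration,
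\[
\E\iint G\rho\,\d\nu\,\d t=\E\int G\,\d\sN=\E\iint G\hat\rho\,\d\nu\,\d t .
\]
So $\hat\rho$ is a conditional expectation of $\rho$ for the finite measure $\d\P\,\d t\,\one_{E_n}\d\nu$, for every $n$. Likewise, $\hat\beta$ is a conditional expectation of $\beta$ for $\d\P\,\d t$. By \eqref{breg}, $\E\int c(v_t|\hat v_t)\,\d t=J(v)-J(\hat v)=0$. Hence $v=\hat v$ almost everywhere, and $X^v$ solves \eqref{SDE}. By (ii), $X^v=X^*$ and $v=v^*$. This proves (iii).

\textit{Step 4: finite cost is automatic in case (iv).}
By induction it is enough to treat the one-step equation of Step 1. We argue conditionally on $Y$. Let $\lambda=\nu(\R^d_*)$, let $g_t$ be the Gaussian density of $L_t$ minus the sum of its jumps, and let $k=h(\Delta,\cdot)$. Then
\[
h(t,x)=e^{-\lambda(\Delta-t)}\sum_{n\ge0}\frac{(\Delta-t)^n}{n!}\iint g_{\Delta-t}(y-x)\,k(y+z)\,\nu^{*n}(\d z)\,\d y .
\]
For $(t,x)$ in a compact subset of $(0,\Delta)\times\R^d$, the function $g_{\Delta-t}(y-x)$ and each of its derivatives are bounded by a constant times $g_\Delta(y)$. Also, $((\Delta-t)/\Delta)^n$ decays geometrically there. Compare with the convergent series $h(0,0)=1$. It follows that, on $(0,\Delta)\times\R^d$, the function $h$ is smooth and positive, $\int h(t,x+z)\,\nu(\d z)$ is locally bounded, and $(\partial_t+\mathcal L)h=0$, where $\mathcal L$ is the generator of $L$. Fatou's lemma gives $\liminf_{(t,x)\to(0,0)}h(t,x)\ge1$.

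Let $X$ satisfy the equation, with no condition on its cost. Fix $t\in(0,\Delta)$ and $0\le\phi\in C_c^\infty(\R^d)$, and set
\[
U(s,x)=\E\big[\phi(x+L_{t-s})\,h(t,x+L_{t-s})\big],\qquad\psi=U/h .
\]
Then $0\le\psi\le\|\phi\|_\infty$ by \eqref{harm}, and $\psi(t,\cdot)=\phi$. By It\^o's formula, the drift of $\psi(s,X_s)$ is $h^{-1}(\partial_s+\mathcal L)U-\psi h^{-1}(\partial_s+\mathcal L)h=0$. So $\psi(s,X_s)$ is a bounded martingale on $(0,t]$. Since $X_s\to0$ as $s\downarrow0$ and $U$ is continuous,
\[
\E\phi(X_t)\le\E\limsup_{s\downarrow0}\psi(s,X_s)\le U(0,0)=\bE^h\phi(\Gamma_t).
\]
Two probability measures ordered in this way are equal. Thus $(Y,X_t)$ has the same law as $(Y,\Gamma_t)$ under $\bP^h$, for every $t$. The expected cost of $X$ is therefore $\int_0^\Delta I(t)\,\d t<\infty$.
\end{proof}

\section{Singular targets and non-stationary references}\label{sec:further}

\subsection{Singular targets}

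Proposition \ref{wellposed} needs finite entropy only strictly before the next date. This lets us replace Assumption \ref{A1} by a condition which allows $\mu$ to be singular.

\begin{assumption}\label{A2}
For each $t>0$, $L_t$ has a bounded density $p_t$, and
\[
\int\ln^+\frac1{p_{t_{i+1}-t_i}(x_{i+1}-x_i)}\,\mu(\d\bx_N)<\infty,\qquad i=0,\dots,N-1 .
\]
\end{assumption}

Here $p$ denotes the jointly continuous version, which exists because the characteristic functions are integrable. If $\sigma\sigma\trans$ is invertible, then $p_t$ is bounded and $p_t(x)\ge C_t^{-1}e^{-C_t|x|^2}$. In that case Assumption \ref{A2} holds for every $\nu$ and every $\mu$ with a finite second moment.

Let $K_i(\bx_i,\d y)$ be the conditional law of $x_{i+1}$ given $\bx_i$ under $\mu$. For $t\in[t_i,t_{i+1})$, replace \eqref{hi} by
\begin{equation}\label{hsing}
h_i(t,x;\bx_i)=\int\frac{p_{t_{i+1}-t}(y-x)}{p_{t_{i+1}-t_i}(y-x_i)}\,K_i(\bx_i,\d y),
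\end{equation}
where the ratio is $0$ if its denominator vanishes. This expression appears in \cite[Proposition 4.1]{DPZ} for targets of finite entropy. The cost may now diverge at the dates. We therefore call $X$ a solution if it is adapted and c\`adl\`ag, satisfies \eqref{SDE} started from $X_{t_i}$ with finite cost on compact subintervals of each $[t_i,t_{i+1})$, and is continuous at each date.

\begin{theorem}\label{singular}
Under Assumption \ref{A2}, equation \eqref{SDE} with the functions \eqref{hsing} has exactly one solution on every space carrying a noise. It is adapted to the completed filtration of the noise, and $(X_{t_1},\dots,X_{t_N})\sim\mu$.
\end{theorem}

\begin{proof}
We argue by induction as before, with $Y=\bX_{t_i}\sim\mu_i$ and $\Delta=t_{i+1}-t_i$. Let $K(Y,\cdot)$ be the conditional law of the next increment under $\mu$. The shifted function is
\[
h(t,x;Y)=\int h^y(t,x)\,K(Y,\d y),\qquad h^y(t,x)=\frac{p_{\Delta-t}(y-x)}{p_\Delta(y)} .
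\]
It satisfies \eqref{harm} by the Chapman--Kolmogorov equation, and $Z_0=1$ by Assumption \ref{A2}. When $p_\Delta(y)>0$, the variable $h^y(t,\Gamma_t)$ has mean $1$ and is bounded by $\|p_{\Delta-t}\|_\infty/p_\Delta(y)$. Convexity of $a\ln a$ then gives
\[
\cH(t)\le\E\int\ln\frac{\|p_{\Delta-t}\|_\infty}{p_\Delta(y)}\,K(Y,\d y)<\infty .
\]
So Proposition \ref{wellposed} applies, and it remains to find the limit at $\Delta$.

Given $Y$, the finite-dimensional laws of the solution are the $K(Y,\d y)$-mixtures of those of $\Gamma$ under $\bP^{h^y}$. At times $0<s_1<\dots<s_k<\Delta$, the latter have density
\[
p_\Delta(y)^{-1}\prod_{j=0}^kp_{s_{j+1}-s_j}(x_{j+1}-x_j),\qquad(s_0,x_0)=(0,0),\quad(s_{k+1},x_{k+1})=(\Delta,y).
\]
Reversing the order of the increments shows that $(y-\Gamma_{\Delta-t})_t$ and $(\Gamma_t)_t$ have the same finite-dimensional laws. Since $\Gamma_t\to0$ as $t\downarrow0$, we get $\Gamma_t\to y$ as $t\uparrow\Delta$ along rational multiples of $\Delta$. By right-continuity, the solution has a limit at $\Delta$, and its conditional law is $K(Y,\cdot)$. Hence $\bX_{t_{i+1}}\sim\mu_{i+1}$.
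\end{proof}

\begin{remark}
The kernel estimators of \cite[Section 4.2]{DPZ} are the coefficients given by \eqref{hsing} when $K_i(\bx_i,\cdot)$ charges the training values at date $t_{i+1}$ with the Nadaraya--Watson weights. The resulting $\mu$ has finite support. It violates Assumption \ref{A1} but satisfies Assumption \ref{A2} when $\sigma$ is invertible. Before any discretization or truncation, the fitted equation is therefore strongly well posed. At each date it returns a training value drawn with those weights.
\end{remark}

\subsection{A counterexample with non-stationary increments}

The proof of Proposition \ref{coupling} trades noise for time, which requires stationary increments. The following variant of Tsirelson's construction \cite{Ts75} shows that the theorem itself fails without them.

\begin{proposition}\label{counter}
Let $d=N=T=1$. There are an increasing pure jump reference, stochastically continuous and with independent increments, and a target with $\d\mu/\d\mu^0\in L^2(\mu^0)$, for which the optimal equation has no solution adapted to the noise.
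\end{proposition}

\begin{proof}
\textit{Step 1: the reference.}
For $k\ge1$ let $T_k=(2^{-k},2^{1-k}]$ and $q_k=2^{k+2}$. Choose increasing integers $a_k\ge1$ such that every Poisson law with mean at least $a_k$ gives mass at most $2/q_k$ to each residue class modulo $q_k$. Put $n_k=2^ka_k^2q_{k+1}^2$ and $M_k=2^kn_k$. On $T_k$ the reference makes jumps of size $z_k>0$ at the constant rate $2^kn_k$. Their number $C_k$ is Poisson with mean $n_k$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $C_k\le M_k$ for all large $k$.

Choose the $z_k$ inductively, linearly independent over $\mathbb Q$, so that $M_kz_k\le2^{-k}m_{k-1}$ for $k\ge2$, where
\[
m_j=\min\Big\{\Big|\sum_{k\le j}d_kz_k\Big|:\ (d_k)\in\mathbb Z^j\setminus\{0\},\ \max_k|d_k|\le M_j\Big\}>0 .
\]
Then $\sum_{k>j}M_kz_k<m_j$. Suppose that two sequences of nonnegative integers, both eventually bounded by $M_k$, give the same value of $\sum C_kz_k$. For large $j$, their difference $(d_k)$ satisfies $\max_{k\le j}|d_k|\le M_j$ and $|\sum_{k\le j}d_kz_k|<m_j$. So it vanishes. Hence all the $C_k$ are almost surely Borel functions of $X_1=\sum C_kz_k$.

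\textit{Step 2: the target.}
Let $\eta_k\in\{0,\dots,q_k-1\}$ be the residue of $C_k$ modulo $q_k$. Let $\rho$ be the predictable process equal to
\[
\rho_k=1+a_k\eta_{k+1}/n_k
\]
on $T_k$. The integral of $\rho-1$ against the compensated jump measure has predictable bracket $\sum n_k(\rho_k-1)^2\le1$. Its stochastic exponential $Z$ is therefore a square integrable martingale, and
\[
Z_1=\prod_{k\ge1}\rho_k^{C_k}e^{-n_k(\rho_k-1)}=f(X_1)
\]
for a Borel function $f$. Take $\mu=f\mu^0$. Then $\P^*=Z_1\P^0$ and $h_0(t,X_t)=Z_t$, so the optimal intensity factor \eqref{feedback} is $\rho$. The optimal equation thus requires
\[
C_k=\Pi_k\big((0,\,1+a_k\eta_{k+1}/n_k]\big),\qquad k\ge1 .
\]
Here $\Pi_k$ records the $u$-coordinates of the points of the noise in $T_k$. These are independent Poisson processes with rates $n_k$.

\textit{Step 3: there is no strong solution.}
Suppose that a solution is adapted to the noise. Resample the noise on $\bigcup_{k\ge K}T_k$ independently, and let $(\eta'_k)$ be the new residues. Since $\eta_1$ is a function of the noise, martingale convergence gives $\P(\eta_1=\eta_1')\to1$ as $K\to\infty$.

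On the other hand, $\eta_K$ and $\eta'_K$ are independent, and $C_K$ is conditionally Poisson with mean at least $a_K$. So $\P(\eta_K=\eta'_K)\le2/q_K$. For $k<K$, given distinct values of $\eta_{k+1}$ and $\eta'_{k+1}$, the variable $|C_k-C'_k|$ is Poisson with mean at least $a_k$. Then $\eta_k=\eta'_k$ with probability at most $2/q_k$. Therefore $\P(\eta_1=\eta'_1)\le\sum_k2/q_k=1/2$ for every $K$, a contradiction.
\end{proof}

\section{Conclusion}

For every L\'evy reference and every target of finite entropy, the drift and intensity of the Schr\"odinger bridge define a unique adapted map from the noise to a process with the prescribed joint law. No regularity of the coefficients is needed, while stationarity of the increments cannot be dropped. For references with bounded densities, the same holds for a large class of singular targets.

Some questions are not settled here. Outside case (iv) of Theorem \ref{main}, uniqueness is proved among solutions of finite cost. Targets of infinite entropy are covered only under Assumption \ref{A2}. We also give no rate for the pathwise approximation of the solution by numerical schemes.

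\appendix
\section{Relative entropy and random measures}\label{app}

We prove Lemma \ref{entropy} on an interval $[0,T]$. We use the Donsker--Varadhan formula $H(Q|\bP)=\sup_F(\E_QF-\ln\bE e^F)$, where $F$ ranges over bounded measurable functions. We also use two results from \cite[Theorems III.4.34 and III.3.24]{JS}. First, every $\bP$-martingale $Z$ can be written as $\d Z=G\cdot\d B+\int K\,(\d\sN-\d\nu\,\d t)$ with $G$ and $K$ predictable. Second, if $Z$ is the density process of $Q\ll\bP$, the signal has control $(G/Z_-,\,1+K/Z_-)$ under $Q$.

\paragraph{Proof of (a).}
Take disjoint sets $A_1,\dots,A_q$ contained in some $E_n$, and let
\[
V_t=\big(B_t,\sN((0,t]\times A_1),\dots,\sN((0,t]\times A_q)\big).
\]
Let $F=\phi(Y,V_{s_1},\dots,V_{s_k})$, where $\phi\ge0$ is bounded and Borel, with bounded derivatives of all orders in the $V$ variables. Under $\bP$, $V$ is a L\'evy process independent of $Y$. So $\ln\bE[e^F|\cF_t]=U(t,V_t)$, where $U\ge0$ also depends on $Y$ and on the values $V_{s_j}$ already observed. Between the times $s_j$, the function $U$ is of class $C^{1,2}_b$ and satisfies
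\[
\partial_tU+\tfrac12\operatorname{tr}\nabla^2U+\tfrac12|\nabla U|^2+\int(e^{DU}-1)\,\d\nu=0 .
\]
Here $\nabla$ acts on $B$, and $DU(e)$ is the change in $U$ caused by a point with mark $e$. For a signal $S$ with control $v$, the drift of $U(t,V_t)$ is thus
\[
\beta\cdot\nabla U-\tfrac12|\nabla U|^2+\int(\rho\,DU-e^{DU}+1)\,\d\nu\le c(v),
\]
by Young's inequality. Let $C=\int_0^Tc(v_t)\,\d t$, and stop when the accumulated cost reaches $l$. The stopped local martingales are martingales, since $\rho\le\ell(\rho)+2$. Using $U\ge0$ and Jensen's inequality in $Y$, we get
\[
\E\big[F(S)\one_{\{C<l\}}\big]\le\ln\bE e^F+\E[C\wedge l].
\]
By bounded approximation in $L^1(Q+\bP)$, this holds for every bounded measurable $F\ge0$. Taking $F=a\one_A$ with $\bP(A)=0$, and letting $a\to\infty$ and then $l\to\infty$, gives $Q\ll\bP$. Letting $l\to\infty$ for general $F$ gives the entropy bound. \qed

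\paragraph{Proof of (b).}
Assume that $H(Q|\bP)<\infty$. Put $\gamma=\beta\one_{\{|\beta|\le n\}}$ and $g=\one_{E_n}\big((-n)\vee\ln\rho\wedge n\big)$, and let
\[
F=\int\gamma\cdot\d B-\tfrac12\int|\gamma|^2\d t+\int g\,\d\sN-\iint(e^g-1)\,\d\nu\,\d t .
\]
Then $\bE e^F\le1$. The variable $F$ has exponential moments under $\bP$, so it is $Q$-integrable. Hence
\[
H(Q|\bP)\ge\E_QF=\E_Q\int\Big(\tfrac12|\gamma|^2+\int(\rho g-e^g+1)\,\d\nu\Big)\d t .
\]
The integrands are nonnegative and converge to those of $c(v)$ as $n\to\infty$. Fatou's lemma concludes. \qed

\paragraph{Proof of (c).}
Assume that the right side is finite. By (a), $Q$ and $R$ have density processes $Z$ and $\bar Z$ with respect to $\bP$, both starting from $1$. By the two results quoted above and the uniqueness of the characteristics, $G=Z_-\beta$ and $K=Z_-(\rho-1)$ almost everywhere on $\{Z_->0\}$. The same holds on $\{Z_-=0\}$, because $Z$ is absorbed at $0$.

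Stop when $\int_0^t(c(v)+c(\bar v))\,\d s$ reaches $l$. Up to that time, the local martingale $M=\int\beta\cdot\d B+\int(\rho-1)(\d\sN-\d\nu\,\d t)$ is well defined by \eqref{hell}, and $Z$ is its stochastic exponential. Let $A$ be the event that both costs are finite, so that $R(A)=1$. By the Dol\'eans-Dade formula, on $A$ the variable $Z_T$ is the limit in $\bP$-probability of
\[
Z^{(n)}=\exp\Big(\int\beta\cdot\d B-\tfrac12\int|\beta|^2\d t-\iint_{E_n}(\rho-1)\,\d\nu\,\d t\Big)\prod_{(t,e)\in\sN,\ e\in E_n}\rho_t(e).
\]
Moreover, $Z_T>0$ on $A$ unless $\rho$ vanishes at a point of $\sN$. The same statements hold for $\bar Z$.

Under $R$, we have $\bar\rho>0$ at every point of $\sN$. We also have $\rho>0$ there, because finiteness of the right side forces $\bar\rho=0$ almost everywhere on $\{\rho=0\}$. Thus $Z_T>0$ $R$-a.s., and $R\ll Q$. Furthermore,
\begin{align*}
\ln\frac{\bar Z^{(n)}}{Z^{(n)}}={}&\int(\bar\beta-\beta)\cdot(\d B-\bar\beta\,\d t)+\int_{(0,T]\times E_n}\ln\frac{\bar\rho}{\rho}\,(\d\sN-\bar\rho\,\d\nu\,\d t)\\
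&+\int\Big(\tfrac12|\bar\beta-\beta|^2+\int_{E_n}\ell(\bar\rho|\rho)\,\d\nu\Big)\d t .
\end{align*}
With $x=\ln(a/r)$ we have $\ell(a|r)=a(x-1+e^{-x})\ge C^{-1}a\,(|x|\wedge x^2)$. So the integrand of the second term belongs to $L^1+L^2$ of the measure $\bar\rho\,\d R\,\d\nu\,\d t$. This term therefore converges in $L^1(R)$ to a centered variable, and the first term is centered as well. Letting $n\to\infty$ and taking expectations gives
\[
H(R|Q)=\E_R\ln\frac{\bar Z_T}{Z_T}=\E_R\int_0^Tc(\bar v_t|v_t)\,\d t .\tag*{\qed}
\]

\end{document}
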